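# On the Information Distance Between Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Two strings can be converted into each other by one program whose length is, up to a logarithmic term, the larger of their conditional Kolmogorov complexities. Universal transfer learning measures the relatedness of tasks by applying this theorem to programs that compute them. A task, however, is a probability measure, and it has many programs. We ask what becomes of the theorem when the conversion must work on all of them, and we determine the worst case to logarithmic precision. For any number of computable tasks of joint complexity at most $n$, it is $\min\{n,\ a+b+\log\beta(n)\}$, where $a$ and $b$ are the two largest one-way complexities and $\beta$ is the inverse busy beaver function. So the maximum becomes a sum, but only two tasks contribute to that sum. Because of the last term, the two-way distance is not bounded by any function of the one-way complexities. It also violates the triangle inequality by an arbitrarily large amount.

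## 1 Introduction

A theory of transfer learning needs a measure of how closely tasks are related. Mahmud (2009) represents each task by a program for the distribution that generates its data, and compares these programs using the Information Distance of Bennett et al. (1998). This distance, $E_0(x,y)$, is the length of a shortest program that turns $x$ into $y$ and $y$ into $x$. The *conversion theorem* says that it equals $E_1(x,y):=\max\{K(x|y),K(y|x)\}$ up to a logarithmic term. Mahmud builds a Bayesian transfer prior on $E_1$, and also extends both distances to $m$ tasks.

These distances depend on which programs are chosen. In fact any two tasks have programs at distance $O(1)$: write the code for both into one program, with a flag saying which to run. Mahmud (2009, Sect. 5) addresses the dependence by letting a conversion act on all programs provably equivalent to a given one, and recovers the distances between strings. But each input there comes with a proof of equivalence, from which the original program can be read off. In this paper we withhold that information. A conversion receives an arbitrary program for one task, and must return some program for the other.

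The case of strings is now well understood. For plain complexity, Vitányi (2017) proved the conversion theorem for $m$ strings with error $\log m+O(1)$. For prefix complexity, Bauwens (2020) showed that the constant error claimed by Mahmud is unattainable in general, but holds for $n$-bit strings at distance at least $1.01\log n$. In all these results the maximum remains the leading term.

Closer to our question, Shen and Vereshchagin (2002) defined the complexity of mapping every element of one set into another set, and evaluated it for problems built from singletons. Our definitions apply theirs to the set of all programs for a task. Hoyrup and Rojas (2017) showed that a program for an object is worth the same as oracle access together with an upper bound on the object's complexity. The nearest precedent we know for a sum replacing a maximum is in Muchnik et al. (2012). There a total computable bijection taking one string to another can need the sum of their total conditional complexities. That effect comes from totality, which we do not require. To our knowledge, two-way conversion between computable functions or measures has not been studied.

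Let $a$ and $b$ be the two largest among the costs of obtaining all $m$ tasks from one of them, and let $n$ bound their joint complexity. We show that the worst-case cost of a single conversion serving all $m$ tasks is

$$\min\{\,n,\ a+b+\log\beta(n)\,\},\qquad \beta(n):=\min_{N\ge n}K(N),$$

with an error logarithmic in this quantity and in $m$ (Theorem 3.8). The lower bound already holds for two deterministic tasks (Theorem 3.4). For two tasks, $a+b+O(1)$ bits would suffice if the conversion were told which task it had been given. So $\log\beta(n)$ is the price of that one missing bit. The upper bound (Theorem 3.7) holds for all computable measures, and shows that the remaining $m-2$ one-way costs need not be paid.

## 2 Preliminaries

Logarithms are binary, $l(x)$ is the length of $x$, and $\varepsilon$ is the empty string. We abbreviate $x_1,\dots,x_m$ to $x_{1,m}$, and code finite objects by natural numbers. $K$ is prefix complexity with respect to a universal prefix machine $U$ (Li and Vitányi, 1997).

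A *sequence* is a total function $\mathbb N\to\mathbb N$, with positions counted from $0$. Unless they are inputs to $U$ or arguments of a measure, strings have symbols in $\mathbb N$. We write $\sigma\preceq\tau$ if $\sigma$ is a prefix of $\tau$, and call $\sigma,\tau$ *comparable* if one is a prefix of the other. With $\phi_e$ the standard numbering of partial computable functions, $e$ is an *index* of $X$ if $\phi_e=X$.

A *functional* is a total computable $\preceq$-monotone map $\Gamma$ on strings. $\Gamma(X)$ denotes the finite or infinite limit of its values on the prefixes of $X$. Every oracle algorithm defines a functional in the usual way.

The inverse busy beaver function $\beta$ defined above is positive, nondecreasing and unbounded. Put $B(n):=\lfloor\log\beta(n)\rfloor$. For every total computable $f$,

$$\beta(f(n,m))\le\beta(n)+K(m)+O(1), \tag{2.1}$$

because from $m$ and any $N\ge n$ we can compute the upper bound $\max_{n'\le N}f(n',m)$.

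Both of our bounds use the following result of Hoyrup and Rojas (2017). We include a proof of the form we need.

**Lemma 2.1 (Hoyrup, Rojas)** *From $q$ and $N$ one can compute a functional $\Gamma_{q,N}$ with the following property. If a sequence $X$ has an index $\le N$, and $\phi_q$ maps every index of $X$ to an index of a sequence $Y$, then $\Gamma_{q,N}(X)=Y$.*

**PROOF.** For $i,j\le N$ and $y,w\in\mathbb N$, the recursion theorem gives an index $e=e(i,j,y,w)$ such that $\phi_e(s)=\phi_j(s)$ if the computation of $\phi_{\phi_q(e)}(y)$ returns $w$ within $s$ steps, and $\phi_e(s)=\phi_i(s)$ otherwise.

To compute position $y$ of the output, search for $i\le N$, $w$ and $t$ such that these computations return $w$ within $t$ steps for all $j\le N$, and $\phi_i$ is defined and equal to $X$ below $t$. Output $w$.

If the search succeeds, take $j$ to be an index of $X$. Then $\phi_e=X$, so $w=Y(y)$. To see that it succeeds, take $i$ to be an index of $X$ and $w=Y(y)$. If for some $j$ the computation never returned $w$, then $\phi_e=X$, and so it would return $w$. $\square$

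## 3 Extensional Transfer Learning Distances

We first define conversions between tasks. We then prove the lower bound for two tasks, and finally the matching upper bound for any number of tasks.

### 3.1 Task Space and Converters

Fix a finite alphabet containing $0$ and $1$. Let $\mathcal V$ be the standard effective enumeration of programs for lower semicomputable semimeasures on it (Zvonkin and Levin, 1970), with programs identified with their numbers. Any algorithm that lower semicomputes a semimeasure can be effectively translated into a program in $\mathcal V$ for it.

**Definition 3.1** *A task is a computable probability measure $\mu$ on infinite words over the alphabet. The set of all programs in $\mathcal V$ that lower semicompute $\mu$ is denoted by $[\mu]$.*

The probabilities of the words of a given length sum to one, so lower approximations to a task also give upper approximations. Hence we can compute open rational intervals $I_s(z,x)$ which, whenever $z\in[\mu]$, contain $\mu(x)$ and have lengths tending to $0$ as $s\to\infty$. In particular, programs for distinct tasks are seen to differ in finite time.

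For a computable sequence $X$, let $\delta_X$ be the deterministic task concentrated on $0^{X(0)}10^{X(1)}1\cdots$. Fixed computable maps translate indices of $X$ into programs for $\delta_X$, and back.

A *converter* is a binary string $p$, acting by $p(z):=\phi_{U(p)}(z)$. It may be partial.

**Definition 3.2** *The one-way complexity $K(\mu\to\nu_{1,m})$ is the least length of a converter that maps every $z\in[\mu]$ to a list in $[\nu_1]\times\dots\times[\nu_m]$. The joint complexity $K(\nu_{1,m})$ is the least complexity of such a list.*

We identify a one-element list with its entry.

### 3.2 Distance for Two Tasks

**Definition 3.3** *For distinct tasks $\mu,\nu$, let $D_0(\mu,\nu)$ be the least length of a converter that maps $[\mu]$ into $[\nu]$ and $[\nu]$ into $[\mu]$. Let*
$$D_1(\mu,\nu):=\max\{K(\mu\to\nu),\,K(\nu\to\mu)\}.$$

Clearly $D_1\le D_0$. Composing converters shows that $D_1$ obeys the triangle inequality up to a constant.

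We restrict attention to measures because $D_0$ can be infinite for semimeasures. Suppose $p$ exchanged $[\mu]$ and $[\mu/2]$. By the recursion theorem, some program $z$ approximates $\mu/2$ until $p(z)$ is seen to give $\varepsilon$ mass above $1/2$, and approximates $\mu$ from then on. Whether or not that happens, $p$ is wrong on $z$.

Our lower bound is the following (the proof is in Sect. 3.3).

**Theorem 3.4** *For all integers $a,b\ge1$ and $r\ge0$ there are distinct deterministic tasks $\mu=\delta_X$ and $\nu=\delta_Y$ such that:*

1. $D_0(\mu,\nu)\ge a+b+r-1$.
2. $K(\mu\to\nu)\le a+2\log a+O(1)$ *and* $K(\nu\to\mu)\le b+2\log b+O(1)$.
3. $\beta(K(\mu,\nu))\le 2^r+K(a,b,r)+O(1)$.
4. *If $r=0$, then* $K(\mu,\nu)\le a+b+O(\log(a+b))$.

**Corollary 3.5** *There is a constant $c$ such that:*

1. *For every $a\ge 2$, some pair of tasks has $D_1\le a+O(\log a)$ and $D_0\ge2a-1$.*
2. *$D_0$ is unbounded on the pairs with $D_1\le c$.*
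3. *$D_0(\mu,\rho)$ is unbounded on the triples with $D_0(\mu,\nu)\le c$ and $D_0(\nu,\rho)\le c$.*

**PROOF.** For part 1 take $b=a$ and $r=0$. For part 2 take $a=b=1$ and let $r$ grow. For part 3, take $X,Y$ from part 2 and put $\mu=\delta_{0X}$, $\nu=\delta_{1X}$, $\rho=\delta_{0Y}$. In the pairs $(\mu,\nu)$ and $(\nu,\rho)$, the first symbol tells the converter which direction is wanted, so their distances are bounded. On the other hand, $D_0(\mu,\rho)\ge D_0(\delta_X,\delta_Y)-O(1)$. $\square$

### 3.3 Proof of Theorem 3.4

We offer one pair of sequences after another. Whenever a short converter begins to exchange the current pair, we move to a pair on which it is wrong. A *session* disposes of $2^{a+b}$ converters in this way, and a recursion of depth $2^r$ accumulates the gains of many sessions. The recursion is modelled on the doubling arguments for online coloring of forests (Gyárfás and Lehel, 1988). The use of an index to decide how much of a sequence to read goes back to Friedberg (1958).

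**PROOF.** Put $\pi:=(a,b,r)$, $Q:=2^{a+b-1}$ and $R:=2^r$. Call a converter *short* if its length is less than $a+b+r-1$. There are fewer than $RQ$ short converters.

Through the translations of Sect. 3.1, each converter $p$ acts on indices of sequences. We write $\Gamma_{p,N}$ for the functional that Lemma 2.1 assigns to this action. Code the formal expressions $\mathrm{in}(\pi,v,u)$ and $\mathrm{out}(\pi,v,u,j)$ effectively by distinct symbols $\ge2$. The construction uses a nondecreasing computable function $N(t)$, specified below.

*Sessions.* Sessions are numbered in the order in which they start. Session $v$ receives strings $\sigma,\tau$ and a set $S$ of short converters. It sets $t:=l(\sigma)$ and runs copies $u=0,\dots,t$ of the following procedure in parallel.

Copy $u$ starts with $\eta:=\sigma\,\mathrm{in}(\pi,v,u)$ and $P:=\emptyset$. It performs steps $(j,i)$ in lexicographic order, for $1\le j\le2^b$ and $1\le i\le2^a$. At step $(j,i)$ its *current pair* is

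$$X:=\tau\,\mathrm{out}(\pi,v,u,j)\,0^\infty,\qquad Y:=\eta\,0^\infty .$$

It searches for a short $p\notin S\cup P$ and a number $s$ such that

$$\Gamma_{p,N(t)}(\eta0^s)\succeq\tau\,\mathrm{out}(\pi,v,u,j)\quad\text{and}\quad\Gamma_{p,N(t)}(X)\succeq\eta0^{s+1}. \tag{3.1}$$

On finding them, it adds $p$ to $P$, replaces $\eta$ by $\eta0^s1$, and ends the step.

The session returns the pair $(\eta,P)$ of the first copy to finish all its steps. In that case $|P|=2Q$ and $P\cap S=\emptyset$.

*The recursion.* Procedure $H_0(\alpha)$ returns $(\alpha,\emptyset)$. Procedure $H_{d+1}(\alpha)$ computes

$$(\sigma,T):=H_d(\alpha),\qquad(\tau,S):=H_d(\sigma0).$$

If $|S\cup T|\ge(d+1)Q$, it returns $\tau$ together with $(d+1)Q$ elements of $S\cup T$. Otherwise it runs a session on $(\sigma,\tau,S)$, obtains $(\eta,P)$, and returns $\eta$ together with $(d+1)Q$ elements of $T\cup P$. There are enough elements: in this case $|S|=|T|=dQ$ and $|T\setminus S|<Q$, so $|P\setminus T|>Q$.

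The construction consists of running $H_R(\varepsilon)$. It has fewer than $2^R$ sessions, and no returned string contains an out symbol. Moreover, if $H_d(\alpha)$ returns $(\gamma,T)$, then $\gamma\succeq\alpha$ and

$$\text{for each }p\in T\text{ there is }t'\ge l(\alpha)\text{ with }\Gamma_{p,N(t')}(\gamma)\succeq\alpha. \tag{3.2}$$

This follows by induction on $d$. For converters inherited from a recursive call, use monotonicity and $\alpha\preceq\sigma0$. For those found in the session, use the first half of (3.1) and $\alpha\preceq\tau$.

*The function $N$.* Let $x(\pi,v,u,j,i)$ and $y(\pi,v,u,j,i)$ be indices of algorithms that simulate the construction until step $(j,i)$ of copy $u$ of session $v$ begins, and then compute its current $X$ and $Y$ respectively. By the recursion theorem, the construction can compute these indices in advance. Let $N(t)$ be their maximum over $v<2^R$, $u\le t$, $j\le2^b$ and $i\le2^a$.

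*The pair.* $H_R(\varepsilon)$ cannot return, since it would produce $RQ$ short converters. So some session $v$ never ends, and each of its $t+1$ copies stays at some step forever. Their current sequences $Y$ differ at position $t$. Hence one of them has no index below $t$. Fix such a copy $u$, its final step $(j,i)$ and its current pair $(X,Y)$. Both sequences have indices $\le N(t)$. They are distinct because $X\succeq\sigma0$ while $Y(t)\ge2$.

*Part 1.* Suppose a short $p$ exchanges $[\delta_X]$ and $[\delta_Y]$. By Lemma 2.1,

$$\Gamma_{p,N(t')}(X)=Y\quad\text{and}\quad\Gamma_{p,N(t')}(Y)=X\qquad\text{for all }t'\ge t.$$

If $p\in S$, then (3.2) for the call $H_d(\sigma0)$ gives $Y\succeq\sigma0$, which is false. If $p$ entered $P$ at a step $(j',i')$ with $j'<j$, the first half of (3.1) gives $X\succeq\tau\,\mathrm{out}(\pi,v,u,j')$, which is also false. If $p$ entered $P$ at a step $(j,i')$, then $X$ was the same at that step. With $\eta'$ and $s'$ the values used there, the second half of (3.1) gives $Y\succeq\eta'0^{s'+1}$, whereas $Y\succeq\eta'0^{s'}1$.

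So $p\notin S\cup P$. But $p$ satisfies (3.1) at the final step for all large $s$. That step would therefore end, a contradiction.

*Part 2.* Given an index of $X$, find the first out symbol of $X$, decode $(\pi,v,u,j)$, and return $y(\pi,v,u,j,i)$. Only $i$ has to be supplied.

Given an index $z$ of $Y$, find the last symbol $\ge2$ among $Y(0),\dots,Y(z)$. Every index of $Y$ is at least $t$, and all symbols after position $t$ are $0$ or $1$. So this symbol is $\mathrm{in}(\pi,v,u)$. Return $x(\pi,v,u,j,1)$, which is an index of $X$. Only $j$ has to be supplied.

*Parts 3 and 4.* We have $K(\delta_X,\delta_Y)\le K(\pi,v,u,j,i)+O(1)$. An upper bound on the right side is computable from $\pi$ and $t$, and $t$ is computable from $\pi$ and $v$. Therefore

$$\beta(K(\delta_X,\delta_Y))\le K(\pi,v)+O(1)\le K(\pi)+R+O(1).$$

If $r=0$, there is one session, with $t=0$ and one copy. The pair is then described by $(\pi,j,i)$. $\square$

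### 3.4 Distance for $m$ Tasks

**Definition 3.6** *For distinct tasks $\mu_{1,m}$ with $m\ge2$, let $D_0(\mu_{1,m})$ be the least length of a converter that, for every $k$ and every $z\in[\mu_k]$, lists programs for the other $m-1$ tasks in order.*

After Theorem 3.4, one might expect that each task has to pay for its own one-way converter. In fact only two of them do (the proof is in Sect. 3.5).

**Theorem 3.7** *Let $\mu_{1,m}$ be distinct tasks with $K(\mu_{1,m})\le n$. Let $a\ge b$ be the two largest of the $m$ numbers $K(\mu_k\to\mu_{1,m})$, counted with multiplicity. Then*
$$D_0(\mu_{1,m})\le a+b+B(n)+O\big(\log(m+a+B(n))\big).$$

Together, the two bounds give our main result (the proof is in Sect. 3.6).

**Theorem 3.8** *There is a constant $c$ with the following property. Let $m\ge2$, $a_1\ge\dots\ge a_m\ge c\log m$ and $n\ge c\log m$, and put*
$$L:=\min\{n,\ a_1+a_2+B(n)\}.$$
*Among distinct tasks $\mu_{1,m}$ with $K(\mu_{1,m})\le n$ and $K(\mu_k\to\mu_{1,m})\le a_k$ for all $k$, the largest value of $D_0(\mu_{1,m})$ is $L\pm O(\log(mL))$.*

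Mahmud (2009, Def. 3.12) allows any nonempty proper subset of the tasks as input, and any order of the output. Both theorems hold for that variant too. Our upper bound recovers the whole ordered list from one input, and our lower bound uses only single inputs and ignores the order of the output.

### 3.5 Proof of Theorem 3.7

We need three lemmas. The first lets all possible inputs agree on one large number. The second uses that number to replace each task by a sequence that does not depend on the input program. The third solves the conversion problem for sequences.

The first lemma names the position of a first differing bit, a device familiar from Cole and Vishkin (1986).

**Lemma 3.9** *There is a partial computable $g$ such that for every $z_0$ there are $h\le\beta(z_0+1)$ and $N_0>z_0$ with $g(h,z)=N_0$ for all $z\ge z_0$.*

**PROOF.** Let $\Omega_t$ be the sum of $2^{-l(p)}$ over the $p$ of length $\le t$ on which $U$ halts within $t$ steps with output $\le t$. These numbers increase to the halting probability $\Omega\in(0,1)$, which is irrational. Some halting program of length $\beta(z_0+1)$ is not counted in $\Omega_{z_0}$. So the least $h$ with $\lfloor2^h\Omega_{z_0}\rfloor<\lfloor2^h\Omega\rfloor$ satisfies $1\le h\le\beta(z_0+1)$.

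By minimality, $w:=\lfloor2^{h-1}\Omega_z\rfloor$ is the same for all $z\ge z_0$, and

$$2^h\Omega_{z_0}<2w+1<2^h\Omega .$$

Let $g(h,z)$ compute $w$ and return the least $t$ with $2^h\Omega_t\ge2w+1$. $\square$

A *name* of a task $\mu$ is a sequence whose entry at position $\langle x,k\rangle$ codes a rational within $2^{-k}$ of $\mu(x)$. An index of a name can be translated into a program for the task.

**Lemma 3.10** *There is a total computable map $(N,z)\mapsto\mathrm{name}_N(z)$ such that, if a task $\mu$ has a program $\le N$, then the numbers $\mathrm{name}_N(z)$, for $z\in[\mu]$, are all indices of one and the same name of $\mu$.*

**PROOF.** For each $x$ and $k$ we enumerate open intervals, grouped into labelled classes. Each program $y\le N$ contributes at most one interval. Repeatedly search for a $y$ that has not contributed and an $s$ such that $I_s(y,x)$ has length below $2^{-k}/(N+1)$, and its closure meets the closure of at most one class. Add the interval to that class. If it meets none, start a new class, labelled by the interval's midpoint.

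The closures of the classes remain disjoint intervals of length below $2^{-k}$. After the last addition they are at positive distances from each other, so every $y\le N$ that computes a task has contributed by then. Hence $\mu(x)$ lies in an enumerated interval, and all such intervals belong to one class.

Given any $z\in[\mu]$, wait until some $I_s(z,x)$ lies inside an enumerated interval, and output the label of its class at position $\langle x,k\rangle$. $\square$

We identify $m$ sequences with a single sequence $Z$ of $m$-tuples, and write $Z^k$ for its $k$-th component. The same notation applies to strings. The next lemma extends the greedy coloring proof of the conversion theorem (Bennett et al., 1998; Vitányi, 2017). The new difficulty is that a functional that looks correct on a prefix may later turn out wrong, so a tuple may have to be colored many times.

**Lemma 3.11** *Let $\mathcal F_1,\dots,\mathcal F_m$ be lists of $A_1,\dots,A_m\ge1$ functionals, and put $A:=\max_{k\ne k'}A_kA_{k'}$. Call $Z$ good if it has an index $\le N$, its components are distinct, and for each $k$ some $\Gamma\in\mathcal F_k$ satisfies $\Gamma(Z^k)=Z$. From the lists and $N$ one can compute functionals $\Psi_0,\dots,\Psi_{m^3A}$ such that for every good $Z$ there is a $c$ with $\Psi_c(Z^k)=Z$ for all $k$.*

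**PROOF.** *Removing stalled computations.* We first use a token argument like that of Vereshchagin (2019, Lemma 2). Given $k$ and a string $\xi$, go through the values $\Gamma(\xi')$, for prefixes $\xi'\preceq\xi$ in order of length and for $\Gamma\in\mathcal F_k$ in a fixed order. Maintain a list of pairwise incomparable strings as follows. Ignore a value that is empty or is a prefix of an entry. If the value properly extends an entry, replace that entry by it. Otherwise append it.

The values of one functional form a chain, so there are at most $A_k$ entries. Let $\Phi_{k,i}(\xi)$ be the $i$-th entry, or $\varepsilon$ if there is none. Each $\Phi_{k,i}$ is a functional.

For good $Z$, every prefix of $Z$ is eventually a prefix of an entry on input $Z^k$. So one entry converges to $Z$, and every other entry is incomparable with it. Thus:

$(*)$ For good $Z$ and each $k$, exactly one $\Phi_{k,i}(Z^k)$ is nonempty and comparable with $Z$, and that one equals $Z$.

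*Records.* We enumerate *records* $(\omega,i_{1,m})$, where $\omega$ is a string of $m$-tuples and $1\le i_k\le A_k$. Such a record *uses* the pairs $(k,i_k)$. A string $\omega'\succeq\omega$ *refutes* it if, for some $k$, $\Phi_{k,i_k}(\omega'^k)$ is incomparable with $\omega'$. Refutation persists when $\omega'$ is extended.

Let $\ell$ be the length of the string of the latest record, with $\ell=1$ initially. To make the next record, search by dovetailing for $i_{1,m}$ and a string $\omega$ longer than $\ell$. We require that $\omega$ is an initial segment of some $\phi_e$ with $e\le N$, that its components are distinct, and that:

(a) for each $k$, $\Phi_{k,i_k}(\omega^k)$ has length at least $\ell$ and is comparable with $\omega$;

(b) $\omega$ refutes every earlier record whose string is a prefix of $\omega$.

Consider records whose strings form a chain. By (b), each record except the last is refuted by the next string, through some pair that it uses. By (a) and monotonicity, no later record of the chain uses that pair. So:

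$(**)$ Each record of a chain, except the last, uses a pair that no later record of the chain uses.

In particular, a chain has at most $1+\sum_kA_k$ records. All records lie on at most $N+1$ chains, so there are finitely many of them.

*Colors.* A record $(\omega,i_{1,m})$ *claims* a string $\xi$ *through* $(k,i_k)$ if $\omega^k\preceq\xi$ and $\Phi_{k,i_k}(\xi)$ is comparable with $\omega$. A new record with string $\omega$ receives the least color not held by an earlier record that claims one of $\omega^1,\dots,\omega^m$.

To count colors, fix $\xi$ and $(k,i)$. Suppose two records claim $\xi$ through $(k,i)$, an earlier one with string $\omega'$ and a later one with string $\omega$. By (a), $\Phi_{k,i}(\omega^k)$ begins with the first $l(\omega')$ symbols of $\omega$. So does its extension $\Phi_{k,i}(\xi)$, which is comparable with $\omega'$. Hence $\omega'\preceq\omega$.

The records claiming $\xi$ through $(k,i)$ therefore form a chain. They all use $(k,i)$, so by $(**)$ there are at most $1+\sum_{k'\ne k}A_{k'}$ of them. The total number of records claiming $\xi$ is thus at most

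$$\sum_kA_k\Big(1+\sum_{k'\ne k}A_{k'}\Big)\le m^2A .$$

So the colors $0,\dots,m^3A$ suffice.

*Decoding.* On input $X$, the functional $\Psi_c$ searches for a record $(\omega,i_{1,m})$ of color $c$ and a $k$ such that

$$\omega^k\preceq X\quad\text{and}\quad\omega\preceq\Phi_{k,i_k}(X). \tag{3.3}$$

It then outputs $\Phi_{k,i_k}(X)$.

This search has at most one solution. For a given record, $k$ is unique because the components of $\omega$ are distinct. If two records satisfied (3.3), the earlier would claim the component of the later that is a prefix of $X$. Their colors would then differ.

Finally, let $Z$ be good, and consider the search that follows the last record. By $(*)$, all sufficiently long prefixes of $Z$ meet every requirement except possibly (b), so they must all fail (b). There are finitely many records and refutation persists. Hence some record $(\omega,i_{1,m})$ with $\omega\preceq Z$ is refuted by no prefix of $Z$.

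For this record, each $\Phi_{k,i_k}(Z^k)$ is comparable with $Z$, and is nonempty by (a). By $(*)$ it equals $Z$. So the record satisfies (3.3) on each $Z^k$, and its color is the required $c$. $\square$

**PROOF.** [Proof of Theorem 3.7] Let $z_0$ be the least program for any of the $m$ tasks. For some $d$ with $l(d)\le n$, the algorithm "compute $U(d)$ and imitate its first entry" lower semicomputes $\mu_1$. So $z_0$ is bounded by a computable function of $n$. Take $h$ and $N_0$ from Lemma 3.9. By (2.1), $h\le\beta(n)+O(1)$.

Let $k^*$ satisfy $K(\mu_{k^*}\to\mu_{1,m})=a$. Our converter contains $m,a,b,k^*,h$ and a color $c$ chosen below. On input $z\in[\mu_k]$ it first computes $N_0=g(h,z)$.

Next it computes the largest number $N$ among the programs "compute $p(y)$ and imitate its $j$-th entry", for $l(p)\le a$, $y\le N_0$ and $j\le m$. This $N$ does not depend on $z$. Since $z_0\le N_0$, every one of the tasks has a program $\le N$.

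Let $Z^j$ be the name of $\mu_j$ given by Lemma 3.10. These names are distinct because the tasks are. From $N$ and $m$ we can compute a number $N'$ that bounds an index of $Z$ and an index of every $Z^j$.

For each converter $p$, let $q_p$ be an index of the following map. Translate an index of a name into a program, apply $p$, apply $\mathrm{name}_N$ to each entry of the result, and form an index of the sequence of tuples. If $p$ witnesses $K(\mu_j\to\mu_{1,m})$, then Lemma 2.1 gives $\Gamma_{q_p,N'}(Z^j)=Z$.

Let $\mathcal F_j$ list the functionals $\Gamma_{q_p,N'}$ with $l(p)\le a$ if $j=k^*$, and with $l(p)\le b$ otherwise. Then $Z$ is good for these lists and $N'$, and $A\le2^{a+b+2}$. None of these objects depends on $z$, so we may fix the color $c$ given by Lemma 3.11.

The converter applies $\Psi_c$ to the sequence with index $\mathrm{name}_N(z)$. This yields an index of $Z$, and hence programs for $\mu_{1,m}$. It waits until $m-1$ of them are seen to differ from $z$, and lists those in order.

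The color takes $a+b+3\log m+O(1)$ bits. The number $h$ takes $B(n)+O(\log(B(n)+2))$ bits, and the other parameters take $O(\log(m+a))$ bits. $\square$

### 3.6 Proof of Theorem 3.8

**PROOF.** A converter can contain a list of programs for all the tasks, and output the $m-1$ that differ from its input. So $D_0(\mu_{1,m})\le n+O(1)$. Together with Theorem 3.7, this gives the upper bound.

For the lower bound, take $X,Y$ from Theorem 3.4, with parameters chosen below, and let $W$ interleave them. Put

$$\mu_1:=\delta_{0X},\qquad\mu_2:=\delta_{0Y},\qquad\mu_k:=\delta_{kW}\quad(3\le k\le m).$$

A converter for these tasks yields one for $\delta_X$ and $\delta_Y$: prepend $0$ to the input sequence, apply the converter, select the output that starts with $0$, and delete that symbol. Hence $D_0(\mu_{1,m})\ge a+b+r-O(1)$.

The bounds in parts 2–4 of Theorem 3.4 hold for the tuple with an extra $O(\log m)$, where part 3 uses (2.1). For $k\ge3$ we have $K(\mu_k\to\mu_{1,m})=O(\log m)$.

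Let $\lambda:=\lceil\log(mL)\rceil$, let $C$ be a large constant, and put

$$a^*:=\max\{1,\min\{a_1,L\}-C\lambda\},\qquad b^*:=\max\{1,\min\{a_2,L\}-C\lambda\}.$$

For large $c$ and $C$, all the one-way constraints are met whenever $a\le a^*$ and $b\le b^*$. Also $a^*+b^*\ge L-B(n)-2C\lambda$.

If $B(n)\le C\lambda$, take $r=0$ and positive $a\le a^*$, $b\le b^*$ with

$$a+b=\min\{a^*+b^*,\ \max\{2,n-C\lambda\}\}.$$

Part 4 gives $K(\mu_{1,m})\le n$, and $a+b\ge L-O(\lambda)$.

If $B(n)>C\lambda$, take $a=a^*$, $b=b^*$ and $r=B(n)-1$. Since $r\ge C\lambda$, part 3 gives

$$\beta(K(\mu_{1,m}))\le2^r+O(\lambda+\log r)<2^{r+1}\le\beta(n).$$

As $\beta$ is nondecreasing, $K(\mu_{1,m})<n$. Again $a+b+r\ge L-O(\lambda)$. $\square$

## 4 Discussion

We have determined, to logarithmic precision, how far the conversion theorem can fail when programs are replaced by the tasks they compute. For strings only the largest one-way complexity matters. For tasks, the second largest may have to be added to it, along with the logarithm of the inverse busy beaver function, and no further term is needed. The result concerns the worst case, and we have not characterized $D_0$ for an individual tuple.

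For transfer learning, the two definitions that agree on strings must now be told apart, and the results favor $D_1$. It depends only on the tasks and obeys the triangle inequality. It also controls Bayesian transfer. Whichever program $z\in[\varphi]$ a learner has stored, Mahmud's prior $2^{-K(\cdot|z)}$ gives some program for $\mu$ weight at least $2^{-D_1(\varphi,\mu)-O(1)}$. The resulting error bound (Mahmud, 2009, Theorem 4.1) is therefore at most $D_1(\varphi,\mu)\ln2+O(1)$. What does not carry over from strings is the interpretation of this distance as the length of a single program that works in both directions.
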